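# A Betting Proof of the Sample Compression Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample compression risk bound of Marchand and Sokolova (2005), with the same constants and in the same setting: independent and identically distributed examples, the zero-one loss, and a reconstruction function and message distributions that are fixed in advance. The compression set may have any size, the classifier may make training errors, and the distribution of messages may depend on the compression set. The proof applies Markov's inequality once, to the average payoff of a single fair bet. It uses no union bound, no binomial distribution and no decomposition according to the training errors.

**Keywords:** sample compression, risk bounds, fair bets, Markov's inequality, learning theory

## 1. Introduction

The sample compression bound of Littlestone and Warmuth (1986) was extended by Marchand and Sokolova (2005, Theorem 1) in order to guide model selection for decision lists. Their theorem bounds the risk of every classifier that can be rebuilt from some training examples and a message. All their bounds for decision list machines follow from it by choosing a distribution of messages.

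The original proof bounds a failure probability for each compression set, message and set of training errors, and then adjusts the thresholds so that these probabilities add up to at most $\delta$. Later arguments replace the enumeration of error sets by properties of the binomial distribution (Laviolette et al., 2005; Laviolette and Marchand, 2005, 2007) or by exponential moments (Bazinet et al., 2025).

In this paper, a gambler guesses the compression set, the message and the training errors at random. She then bets, at fair odds, that the resulting classifier is correct on all the other examples. On most samples her average payoff cannot be large, and the contribution of one correct guess to that average is precisely the quantity bounded by the theorem.

The devices involved are known. Treating a fair bet as statistical evidence goes back to Ville (1939); see also Shafer (2021). Averaging over a prior before applying Markov's inequality comes from PAC-Bayes theory, and the closest earlier argument that we know is that of Laviolette and Marchand (2005, 2007). Our contribution is to arrange these devices so that the only probability to be computed from the data distribution is that of $n$ independent successes. Section 2 contains the complete proof, and Section 3 compares it with the earlier ones.

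## 2. A Sample Compression Risk Bound from a Single Bet

### 2.1 Definitions

The training sample $Z^m=(Z_1,\dots,Z_m)$ consists of independent examples with a common distribution $D$ on $\mathcal X\times\{0,1\}$. The *risk* of a classifier $h$ is
$$R(h)=\Pr_{(x,y)\sim D}\big(h(x)\ne y\big).$$

A set of indices $\mathbf i\subseteq\{1,\dots,m\}$ selects from a sample $z^m$ the *compression set* $z_{\mathbf i}$, listed in order of increasing index. Each compression set comes with a countable set $\mathcal M(z_{\mathbf i})$ of *message strings*, which carry nonnegative weights $P_{\mathcal M(z_{\mathbf i})}(\sigma)$ of total at most one. A *reconstruction function* $\mathcal R$ turns a message and a compression set into a classifier $\mathcal R(\sigma,z_{\mathbf i})$. We also take nonnegative weights $\zeta(0),\zeta(1),\dots$ of total at most one; Marchand and Sokolova use $\zeta(a)=\frac{6}{\pi^2}(a+1)^{-2}$. All these maps are fixed before the sample is drawn and, as usual, are assumed measurable.

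For disjoint index sets $\mathbf i,\mathbf j$ and a message $\sigma\in\mathcal M(z_{\mathbf i})$, write
$$
n=m-|\mathbf i|-|\mathbf j|,
\qquad
w=\frac{\zeta(|\mathbf i|)}{\binom{m}{|\mathbf i|}}\cdot
\frac{\zeta(|\mathbf j|)}{\binom{m-|\mathbf i|}{|\mathbf j|}}\cdot
P_{\mathcal M(z_{\mathbf i})}(\sigma).
\tag{1}
$$
For $\delta\in(0,1]$, the bound to be established is
$$
\begin{aligned}
\varepsilon(\sigma,z_{\mathbf i},|\mathbf j|,\delta)
&=1-\exp\Bigg(\frac{-1}{m-|\mathbf i|-|\mathbf j|}\Bigg[
\ln\binom{m}{|\mathbf i|}+\ln\binom{m-|\mathbf i|}{|\mathbf j|}\\
&\hspace{7em}+\ln\frac1{P_{\mathcal M(z_{\mathbf i})}(\sigma)}
+\ln\frac1{\zeta(|\mathbf i|)\,\zeta(|\mathbf j|)\,\delta}\Bigg]\Bigg)\\
&=1-(\delta w)^{1/n}.
\end{aligned}
\tag{2}
$$
When $n=0$ or $w=0$, it takes the trivial value $\varepsilon=1$. We use the conventions $0^0=1$, $1/0=\infty$ and $0\cdot\infty=0$.

### 2.2 The Bet

A gambler plays the following game once.

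1. Without looking at the sample, she draws two independent sizes from $\zeta$. She chooses $\mathbf i$ uniformly among the index sets of the first size, and then $\mathbf j$ uniformly among those of the second size that are disjoint from $\mathbf i$.
2. She looks at $Z_{\mathbf i}$ only, draws $\sigma$ from $P_{\mathcal M(Z_{\mathbf i})}$, and builds $h=\mathcal R(\sigma,Z_{\mathbf i})$.
3. She wins if $h$ is correct on all $n$ examples outside $\mathbf i\cup\mathbf j$, and she is then paid $W=(1-R(h))^{-n}$.

We set $W=0$ if she loses, or if a draw cannot be completed because weights total less than one or the two sizes total more than $m$.

Given everything she has drawn and seen in steps 1 and 2, the classifier $h$ is fixed and the $n$ examples of step 3 are still independent with distribution $D$. She therefore wins with conditional probability $(1-R(h))^n$, so $\mathbf E\,W\le1$.

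Let $\overline W(z^m)$ be her payoff averaged over her own draws, with the sample held at $z^m$. Since $\mathbf E\,\overline W(Z^m)=\mathbf E\,W\le 1$, Markov's inequality gives
$$
\Pr\big(\overline W(Z^m)\le1/\delta\big)\ge1-\delta.
\tag{3}
$$

Fix a sample in this event. Take any $\mathbf i$ and any $\sigma\in\mathcal M(z_{\mathbf i})$, and let $\mathbf j$ index the errors of $h=\mathcal R(\sigma,z_{\mathbf i})$ outside $\mathbf i$. With probability $w$ the gambler draws exactly $(\mathbf i,\mathbf j,\sigma)$, and in that case she wins. Payoffs are nonnegative, so
$$
\frac{w}{(1-R(h))^{n}}\;\le\;\overline W(z^m)\;\le\;\frac1\delta .
\tag{4}
$$
If $n>0$ and $w>0$, this rearranges to $R(h)\le1-(\delta w)^{1/n}=\varepsilon$. Otherwise $R(h)\le 1=\varepsilon$. This completes the proof of the following result.

**Theorem 1 (Marchand and Sokolova, 2005).** *Let $Z^m\sim D^m$, and let the reconstruction function, the message weights and $\zeta$ be fixed in advance as in Section 2.1. Then, for every $\delta\in(0,1]$,*
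$$
\Pr\Big(\forall\,\mathbf i,\ \forall\,\sigma\in\mathcal M(Z_{\mathbf i}):\quad
R\big(\mathcal R(\sigma,Z_{\mathbf i})\big)\le\varepsilon(\sigma,Z_{\mathbf i},|\mathbf j|,\delta)\Big)\ge1-\delta,
$$
*where $\varepsilon$ is given by Equation 2 and $|\mathbf j|$ is the number of errors that $\mathcal R(\sigma,Z_{\mathbf i})$ makes on the training examples with indices outside $\mathbf i$.*

As in the original statement, nothing is required of the classifier on its own compression set.

Note also that Equation 4 uses only one of the gambler's winning guesses. Distinct guesses are disjoint outcomes, so their contributions to $\overline W$ add. Hence, if several pairs $(\mathbf i,\sigma)$ give the same classifier and the same $n$, the bound $1-(\delta w)^{1/n}$ holds, on the same event, with $w$ replaced by the sum of their weights.

## 3. Comparison with Other Proofs

Every proof discussed here, including ours, uses the independence between a reconstructed classifier and the examples outside its compression set. The earlier proofs are already elementary. What can be simplified is the work that surrounds this fact, and we now say which steps have been removed.

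### 3.1 Comparison with Proofs by the Union Bound

Following Littlestone and Warmuth (1986), Marchand and Sokolova (2005) start from the event that some risk exceeds its threshold. Their proof then

- takes a union bound over compression sets;
- takes a second, conditional, union bound over messages;
- splits each resulting event according to the set of training errors;
- bounds each piece by a power of $1-\varepsilon$, using independence;
- chooses the thresholds so that the resulting triple sum is at most $\delta$.

Section 2.2 keeps the use of independence and replaces the other four steps by the description of the game and Equation 3. No threshold enters the probabilistic argument, and $\delta$ plays no part in the game. The weights need not be summed, because they are by construction the probabilities of the gambler's guesses. The dependence of the messages on the compression set needs no separate treatment, because she sees that set before drawing a message.

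Laviolette et al. (2005) apply the union bounds to the test set bound presented by Langford (2005), which inverts the binomial tail. Their result is tighter than Theorem 1, and we do not claim to recover it. As a route to Theorem 1, it requires the test set bound, both union bounds, and an estimate of the binomial tail to reach a closed form. Bazinet et al. (2025) keep the union bounds and use Chernoff's method in order to treat real-valued losses.

### 3.2 Comparison with Proofs by Averaging

Langford (2005) proves the PAC-Bayes theorem by applying Markov's inequality to a prior average of reciprocal binomial probabilities. Laviolette and Marchand (2005, 2007) carry this method over to sample compression. For a classifier with risk $r$ and $k$ errors outside its compression set, the quantity that they average is
$$
\left[\binom{m-|\mathbf i|}{k}\,r^k(1-r)^{m-|\mathbf i|-k}\right]^{-1},
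$$
and they bound its expectation by summing over the values of $k$. One can obtain Theorem 1 from that argument by inserting the weights $\zeta(k)$, retaining one term of the average, and discarding the factor $r^k$.

We take from this work the idea of averaging first and applying Markov's inequality once. The difference is that the error set is now part of the random guess. The bet then has a single winning event, and its payoff is the reciprocal of the probability of that event. This removes the binomial distribution, the sum over error counts and the final relaxation: the outer inequality in Equation 4 is already the claimed bound.

Bets have also been used to derive PAC-Bayes bounds by Jang et al. (2023) and Chugg et al. (2023). Their arguments follow a wealth process over many rounds and use martingale inequalities and regret bounds. One round suffices for Theorem 1.

## 4. Conclusion and Open Problems

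We have derived the risk bound of Marchand and Sokolova, under its original assumptions and with its original constants, from one fair bet and one application of Markov's inequality. The proof also explains the form of the bound. Apart from $\ln(1/\delta)$, the bracket in Equation 2 is the negative logarithm of the probability of guessing the compression set, the errors and the message.

It would be interesting to obtain the tighter bound of Laviolette et al. (2005) as directly. One can bet on the failure of each test set bound, but this only restates their union bound, and the game then depends on $\delta$.
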